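# The DFP Method with Fixed Step Length in Two Variables: Failure on Open Sets and a Sharp Smoothness Threshold for Damped Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Davidon–Fletcher–Powell (DFP) method with a fixed trial step length $\delta$, reduced only if the Armijo test fails. We give one explicit strongly convex function of two variables on which, for every $\delta\in(0,1]$, the method fails from a nonempty open set of starting points and initial matrices. Its Hessian is arbitrarily close to the identity and is Hölder continuous of every order below $1/2$. For $\delta=1$, all steps are unit steps and can be made to satisfy the strong Wolfe conditions with any $c_1<3/4$ and $c_2>1/2$. The failure therefore extends to the usual line search and trust region implementations. Conversely, for strongly convex functions of two variables and $\delta<1$, the method converges from all initial data if the Hessian is locally Hölder continuous of order $1/2$.

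**Keywords:** unconstrained optimization; DFP method; fixed step length; trust region; global convergence

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is twice continuously differentiable and strongly convex. Let $g_k=\nabla f(x_k)$, and let $B_k=H_k^{-1}$ be a positive definite approximation of the Hessian. To avoid a search along a direction $d_k$, Sun and Zhang [1] introduced a step length of the form
$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TB_kd_k}.\tag{2}$$
Mo et al. [2] used it in a trust region method. Wang, Ding and Qu [3] combined it with a filter, an adaptive radius and quasi-Newton matrices. For the direction $d_k=-H_kg_k$, formula (2) is the constant step $\alpha_k=\delta$.

The analysis in [3] assumes that the $B_k$ are bounded, and ends with Powell's weaker condition $\sum_k1/\max_{i\le k}\|B_i\|=\infty$ [4]. The matrices are produced by the algorithm, however, so one would like to know whether such conditions actually hold. We study this question for the DFP update [5,6],
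$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k.\tag{3}$$

In 1971, Powell [7] proved that DFP converges with exact line searches. With Wolfe line searches, convergence holds for BFGS [8] and for the convex Broyden class with DFP excluded [9]. With unit steps, DFP converges locally under standard smoothness assumptions [10], but it corrects large eigenvalues of $B_k$ very slowly [11]. For BFGS, adaptive step formulas can replace the line search [12,13].

In 2026, Liu et al. [14] showed that DFP can fail on a uniformly convex function with a Hölder continuous Hessian, although every step satisfies the strong Wolfe conditions. Their theorem asserts the existence of one run, whose step lengths are part of the construction. They also prove a convergence theorem for Wolfe steps in two variables, which we understand to require a Lipschitz continuous Hessian. It remains to ask whether a prescribed step rule can fail, and whether failure survives a perturbation of the initial data. We prove two results.

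1. **Failure on open sets (Theorem 2).** One explicit function on $\mathbb R^2$ defeats every fixed step $\delta\in(0,1]$, each on a nonempty open set of pairs $(x_0,H_0)$. Its Hessian has modulus of continuity $O(\sqrt h\log(1/h))$. The iterates approach a circle, and $\|B_k\|$ has order $k\log^2k$, which just violates Powell's condition.
2. **Sharpness (Theorem 1).** In two variables and for $\delta<1$, modulus $O(\sqrt h)$ guarantees convergence from all initial data, when the step is safeguarded by backtracking.

The familiar counterexamples for quasi-Newton methods, such as [15,16], prescribe an orbit and then interpolate a function. Our function is a quadratic plus a series of spiral waves, and is not fitted to any orbit. The waves make the curvature along the path oscillate. The steps respond with a lag, and this lag steadily increases the large eigenvalue of $B_k$. The tools are classical: averaging [17] and Young's dyadic estimate [18].

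Section 2 gives the algorithm and its recurrences. Section 3 proves convergence, and Section 4 proves nonconvergence. Section 5 treats other implementations, and Section 6 concludes.

## 2. The Algorithm

**Algorithm 1.** DFP with a fixed trial step.

- **Step 0.** Choose $x_0$, $H_0\succ0$, $\delta\in(0,1]$ and $c_1\in(0,1/2]$. Set $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise set $d_k=-H_kg_k$.
- **Step 2.** Let $\alpha_k$ be the first of $\delta,\delta/2,\delta/4,\dots$ with $f(x_k+\alpha_kd_k)\le f(x_k)+c_1\alpha_kg_k^Td_k$.
- **Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, apply (3), increase $k$, and return to Step 1.

Until Section 5 we work in $\mathbb R^2$. For $k\ge1$, let $J_k$ be the mean of $\nabla^2f$ on the segment $[x_{k-1},x_k]$, and put
$$u_k=\frac{s_{k-1}}{\|s_{k-1}\|},\quad j_k=u_k^TJ_ku_k,\quad b_k=-\frac{g_k^Tu_k}{j_k},\quad h_k=g_k^TH_kg_k,\quad \nu_k=h_k-j_kb_k^2.$$
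The quantity $\nu_k$ also appears in [14]. We usually omit $k$, mark the next iterate by $+$, and write $\Delta X=X_+-X$. The notation $X\asymp Y$ means that $X/Y$ lies between positive constants.

By (3), $H-uu^T/j$ is positive semidefinite with kernel spanned by $Ju$. Hence $\nu\ge0$. If $g$ is not parallel to $Ju$, there is a unique vector $n$ with $n^TJu=0$ and $n^Tg=1$, and
$$H=\frac{uu^T}{j}+\nu nn^T,\qquad d=bu-\nu n.\tag{4}$$
When $b,\nu>0$, we set
$$N=\nu^{-1/2},\qquad z=bN,\qquad \zeta=\log\big(z\sqrt{\delta j}\big),\qquad v=\log j,\qquad \tau=v_+-v.$$

**Lemma 1.** *At every iteration,*
$$b_+=\frac{h}{j_+\|d\|}-\alpha\|d\|,\qquad \nu_+\le h.\tag{5}$$
*If (4) holds and $u^TJ_+d\ne0$, then*
$$\nu_+=\nu\,\frac{(1+jb\sigma)^2}{1+j\nu\sigma^2},\qquad \sigma=\frac{n^TJ_+d}{u^TJ_+d}.\tag{6}$$
*Suppose also that $\alpha=\delta$, that $n$ is bounded, and that $z$ and the eigenvalues of $J,J_+$ lie in a compact subset of $(0,\infty)$. Then, for large $N$, we have $u_+=u+O(1/N)$ and*
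$$\Delta N=-\frac{jz}{j_+}\,n^T(\Delta J)u+O(1/N),\tag{7}$$
$$e^{\zeta_+}=e^{-\tau/2}(e^\zeta+\delta e^{-\zeta})-\delta e^{\zeta+\tau/2}+O\Big(\frac{|u^Tn|+\|\Delta J\|}{N}+\frac1{N^2}\Big).\tag{8}$$

**Proof.** Put $Y=J_+d$, so that $g_+=g+\alpha Y$. Taking the inner product with $u_+$ gives $b_+$. The matrix $H-HYY^TH/Y^THY$ annihilates $Y$, so
$$\nu_+=h-\frac{(d^TY)^2}{Y^THY}.$$
By (4), $d^TY=(u^TY)(b-\nu\sigma)$ and $Y^THY=(u^TY)^2(1/j+\nu\sigma^2)$. Substituting $h=jb^2+\nu$ gives (6).

Next, $Nd=zu-n/N$ and $n^TJu=0$ imply $u_+=u+O(1/N)$ and $\sigma=n^T(\Delta J)u/j_++O(1/N)$. By (6), $\Delta N=-jz\sigma+O(1/N)$, which is (7). Finally, (5) reads
$$z_+=\frac{N_+}{N}\Big(\frac{1+jz^2}{j_+N\|d\|}-\delta N\|d\|\Big),\qquad N\|d\|=z-\frac{u^Tn}{N}+O(N^{-2}).$$
Multiplying by $\sqrt{\delta j_+}$ gives (8). ∎

**Remark 1.** The proof uses only the representation (4). It also applies at $k=0$ if $H_0$ is defined by (4) from some unit vector $u$, matrix $J\succ0$ and number $\nu>0$.

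## 3. Convergence Analysis

**Assumption 1.** The function $f\in C^2(\mathbb R^2)$ is strongly convex, its Hessian is Hölder continuous of order $1/2$ on bounded sets, and $\delta<1$.

In Lemmas 2 and 3 we suppose that Assumption 1 holds and that an infinite run does not converge to the minimizer. Since $f(x_k)$ decreases, the iterates are bounded and $\|g_k\|\asymp1$.

**Lemma 2.** *For large $k$, the vectors $n_k$ exist and are bounded, and $\alpha_k=\delta$. Moreover, $\sum h_k<\infty$.*

**Proof.** The Armijo test gives $\sum\alpha_kh_k<\infty$. Strong convexity gives $\|s_k\|^2\le C\alpha_kh_k$, so $s_k\to0$. Along iterations with $\alpha=\delta$ we have $h\to0$. At the others, rejection of $2\alpha$ implies $\alpha\ge ch/\|d\|^2$, so $h/\|d\|\to0$ along them. Thus
$$\min\{h,\ h/\|d\|\}\to0.\tag{9}$$

Choose $b_*>0$ so small that $|b|\le b_*$ keeps $|\det(g,Ju)|$ bounded away from zero. Then $n$ exists and is bounded whenever $|b|\le b_*$. This inequality holds at arbitrarily large indices: use $jb^2\le h$ when $\alpha=\delta$, and (5) otherwise.

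It also persists. Suppose that $|b|\le b_*$ at a large index. If $\nu\ge1$, then $h\ge1$ and $\|d\|\le Ch$, contrary to (9). Hence $\nu<1$, and $\|H\|\le C$ by (4). By (3), $\|H_+\|\le C'$. Now (9) shows that $h_+=o(1)$, so $|b_+|\le b_*$. It follows that $n_k$ is eventually bounded and $h_k\to0$.

For large $k$,
$$d^TJd=jb^2+\nu^2n^TJn\le h.\tag{10}$$
The Hessian on the trial segment is $J+o(1)$. Therefore
$$f(x+\delta d)-f(x)\le-\delta h\,(1-\delta/2-o(1))\le-\delta h/2,$$
so $\alpha_k=\delta$ eventually. Summability of $h_k$ follows. ∎

**Lemma 3.** *We have $N_k\to\infty$, $\|\Delta J_k\|=O(N_k^{-1/2})$ and $\zeta_k=O(N_k^{-1/2})$.*

**Proof.** Lemma 2 gives $N\to\infty$. By (10), $j_+\|d\|^2\le(1+o(1))h$. Hence (5) yields
$$b_+\ge(1-\delta-o(1))\frac{h}{j_+\|d\|}\ge c\sqrt h\ge c\sqrt{\nu_+}.$$
Thus $z$ is eventually bounded below. Consequently $d/b=u+o(1)$, and (6) gives $N_+/N\to1$. For $Z=z\sqrt j$, equation (5) becomes
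$$Z_+=\big((1-\delta)Z+1/Z\big)(1+o(1)),$$
so $z$ is also bounded above. The steps have length $O(1/N)$, whence $\|\Delta J\|=O(N^{-1/2})$.

By (8), $\zeta_+=F(\zeta)+O(N^{-1/2})$, where $F(\zeta)=\log((1-\delta)e^\zeta+\delta e^{-\zeta})$. This function fixes $0$ and is a contraction on each bounded interval. Since $N_+/N\to1$, the sequence $N^{1/2}|\zeta|$ is bounded. ∎

**Theorem 1 (Global Convergence).** *Under Assumption 1, Algorithm 1 reaches or converges to the minimizer for every $x_0$ and every $H_0\succ0$.*

**Proof.** Suppose not. Equation (7) and Lemma 3 give
$$\Delta N_k=\langle\Phi_k,\Delta J_k\rangle+O(1/N_k),\qquad \Phi_k=-(\delta j_k)^{-1/2}n_ku_k^T,\tag{11}$$
where the inner product is the Frobenius one.

Fix a large $k$, put $N=N_k$, and let $L$ be the power of two in $(N/2,N]$. Since $\Delta N=O(N^{-1/2})$, we have $N_i\in[N/2,2N]$ for $k\le i\le k+L$. On this block, $x$, $g$ and $u$ change by $O(1/N)$ per step, and $\Phi$ is a Lipschitz function of $(g,u,J)$. Hence
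$$\|J_i-J_{i'}\|+\|\Phi_i-\Phi_{i'}\|\le C\sqrt{|i-i'|/N}.$$
For $0\le l\le\log_2L$, define
$$S_l=\sum_{0\le i<L/2^l}\big\langle\Phi_{k+i2^l},\ J_{k+(i+1)2^l}-J_{k+i2^l}\big\rangle.$$
The difference $S_l-S_{l+1}$ is a sum of $L/2^{l+1}$ products of an increment of $\Phi$ and an increment of $J$. Each product is $O(2^l/N)$, so the difference is $O(1)$. The last $S_l$ is also $O(1)$. Thus $S_0=O(\log N)$, and (11) gives
$$N_{k+L}\le N_k+C\log N_k.$$

After $i\ge2$ consecutive blocks, therefore, $N\le Ci\log i$. Each block contributes at least $c/N$ to $\sum\nu_k$. Since $\sum1/(i\log i)$ diverges and $\nu_k\le h_k$, this contradicts Lemma 2. ∎

## 4. Nonconvergence on Open Sets

Let $(r,\theta)$ be polar coordinates, with unit vectors $e_r,e_\theta$, and put $w=e_r+e_\theta$. For $r>1$, set
$$t=\frac1{r-1},\qquad \varphi=\theta+\log r.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-3/4,3/4)$. Define
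$$f(x)=\frac{r^2}{2}-Ar^2\sum_{l\ge l_0}l\,2^{-5l/2}\,\chi(t-l)\cos(2^l\varphi),\tag{12}$$
where the sum is zero for $r\le1$. Here $l_0\ge2$, and $A$ is an absolute constant chosen below. We write
$$\xi=2^t,\qquad a=At\,\xi^{-1/2},\qquad \vartheta=2^{\lfloor t\rfloor}\varphi.$$
For $t\ge l_0$, at most two terms are present, and
$$\Psi:=A\sum_{l\ge l_0}l\,2^{-l/2}\chi(t-l)\cos(2^l\varphi)=a(\beta_1\cos\vartheta+\beta_2\cos2\vartheta).\tag{13}$$
The coefficients $\beta_i$ depend only on $t$, and $\beta_1^2+\beta_2^2$ lies between positive absolute constants.

**Lemma 4.** *Given $A$ and $\varepsilon\in(0,1)$, the function (12) is $C^2$ and satisfies $\|\nabla^2f-I\|\le\varepsilon$ if $l_0$ is large. Its minimizer is $0$, and its Hessian has modulus of continuity $O(\sqrt h\log(2+1/h))$. As $t\to\infty$,*
$$\nabla f=x+O(a/\xi),\qquad \nabla^2f=I+\Psi ww^T+O(a^3),\qquad e_\theta^T\nabla^2f\,e_\theta=1+\Psi+O(a/\xi).\tag{14}$$

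**Proof.** Each term is smooth and supported in an annulus outside the unit disc. Differentiating its cosine costs a factor $O(2^l)$, and differentiating its cutoff costs $O(l^2)$. Its second and third derivatives are therefore $O(l2^{-l/2})$ and $O(l2^{l/2})$. The series converges in $C^2$, and
$$\sum_l l\min\{2^{-l/2},h2^{l/2}\}=O\big(\sqrt h\log(2+1/h)\big).$$
This proves the first assertions.

Since $\nabla\varphi=w/r$, differentiating the cosines twice produces $\Psi ww^T$. All other terms are $O(at^2/\xi)=O(a^3)$. The cutoffs are radial, so the remaining terms of the tangential entry are $O(a/\xi)$. The gradient estimate follows in the same way. ∎

Fix $\delta\in(0,1]$. For a state $(x,u,J,\nu)$ as in (4), put
$$M=\sqrt\delta\,rN,\qquad \Lambda=\frac{A^2\xi}{M},\qquad \omega=\frac{\delta\,2^{\lfloor t\rfloor}}{M}\in\Big(\frac{\delta\Lambda}{2A^2},\frac{\delta\Lambda}{A^2}\Big].$$
Given a constant $C_*$, call the state *admissible* if $b>0$ and
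$$C_*^{-1}\le\Lambda\le C_*,\qquad |\zeta|+|v|\le C_*a,\tag{15}$$
$$u^Te_\theta>0,\qquad \|J-I-(j-1)ww^T\|<a^{5/2}.\tag{16}$$
Unless called absolute, constants below may depend on $\delta,A,C_*$. The notation $o(\cdot)$ refers to $t\to\infty$. At admissible states,
$$1/N\asymp1/\xi\asymp a^2/t^2=o(a^2).\tag{17}$$

We compare the algorithm with the following *model map*, in which $a,\beta_1,\beta_2,\omega$ are frozen:
$$\begin{aligned}
\vartheta_+&=\vartheta+\omega e^{\zeta-v/2},\\
e^{v_+}&=1+\int_0^1\Psi\big(\vartheta+s(\vartheta_+-\vartheta)\big)\,ds,\\
e^{\zeta_+}&=e^{-\tau/2}(e^\zeta+\delta e^{-\zeta})-\delta e^{\zeta+\tau/2},\qquad \tau=v_+-v.
\end{aligned}\tag{18}$$

**Lemma 5.** *At an admissible state with large $t$, the step $\delta$ is accepted, the next state satisfies (16), and*
$$\frac{g_+^Ts}{g^Ts}=\frac1{1+\delta}+O(a),\qquad \frac{f(x_+)-f(x)}{g^Ts}=\frac{2+\delta}{2+2\delta}+O(a).\tag{19}$$
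*The new $\zeta,v$ agree with (18) up to $o(a^3)$. The new $\vartheta$, computed with the same factor $2^{\lfloor t\rfloor}$, agrees up to $o(a^2)$. Moreover,*
$$\Delta t=(1+\delta/2+o(1))\,t^2/N^2,\tag{20}$$
$$\Delta M=2\Delta(e^{-v/2})+\tau^2/4-\zeta\tau+o(a^2).\tag{21}$$

**Proof.** Since $g^Tu=O(1/N)$, we have $u=e_\theta+O(1/N)$. The vector $n$ is bounded, $u^Tn=O(a)$, and
$$d=\frac zN e_\theta+O(N^{-2}),\qquad N^2h=1+\frac1\delta+O(a),\qquad N^2\|d\|^2=\frac1\delta+O(a).$$
Along the trial segment, $r$ changes by $O(N^{-2})$ and the Hessian is $I+O(a)$. This gives (19) and acceptance. Also,
$$\Delta(r^2)=2x^Ts+\|s\|^2=-(2+\delta+O(a))/N^2,$$
which gives (20).

Along the segment, $\varphi$ advances linearly by $\delta z/(rN)$, up to $O(N^{-2})$. Thus the error in $\vartheta$ is $O(1/N)$. The direction $u_+$ stays within $O(1/N)$ of $e_\theta$. Averaging (14) gives the second equation of (18) with error $O(a/N)$, together with
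$$J_+=I+(j_+-1)ww^T+O(a^3).$$
The error in (8) is also $O(a/N)$. By (17), this proves (16) at the next state and the claims about (18).

Finally, $n^Tg=1$ gives $n^Te_r=1/r+o(a^2)$. The equation $n^TJu=0$ gives $n^Te_\theta+(j-1)n^Tw=o(a^2)$. Adding them yields $n^Tw=1/(rj)+o(a^2)$. Hence $n^T(\Delta J)u=\Delta j/(rj)+o(a^2)$. By (7) and $N\Delta r=O(1/N)$,
$$\Delta M=-e^{\zeta-v/2}(1-e^{-\tau})+o(a^2).$$
Now use $1-e^{-\tau}=2(1-e^{-\tau/2})-(1-e^{-\tau/2})^2$ to obtain (21). ∎

The next lemma shows that $M$ grows on average.

**Lemma 6.** *Let $0<\omega\le\delta/6$. There are unique functions $U=\sum_{i=1}^3a^iU_i$ and $V=\sum_{i=1}^3a^iV_i$, with $U_i,V_i$ trigonometric polynomials of degree at most $2i$, such that (18) sends*
$$(\vartheta,U(\vartheta),V(\vartheta))\quad\text{to}\quad(\vartheta^*,U(\vartheta^*)+O(a^4),V(\vartheta^*)+O(a^4)).$$
*Their coefficients are polynomial in $\beta_1,\beta_2$ and analytic in $\omega$, including at $\omega=0$. On this curve,*
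$$\tau^2/4-\zeta\tau=P+Q(\vartheta^*)-Q(\vartheta)+O(a^3),\tag{22}$$
*where $Q$ is $a^2$ times a trigonometric polynomial of mean zero. The number $P$ is independent of $\vartheta$, and there is an absolute constant $C_0\ge2$ with*
$$4/C_0\le\frac{\delta P}{a^2\omega^2}\le C_0.\tag{23}$$

**Proof.** The linear part of the last equation of (18) is
$$\zeta_+=(1-2\delta)\zeta-(\tfrac12+\delta)\tau.$$
Compare powers of $a$. Because $\Psi$ contains a factor $a$, the function $V_i$ is determined by lower orders. Then $U_i(\vartheta+\omega)-(1-2\delta)U_i(\vartheta)$ is a known trigonometric polynomial of degree at most $2i$. For $|m|\le6$, the divisor
$$D_m=e^{\mathrm im\omega}-1+2\delta$$
satisfies $|D_m-2\delta|\le\delta$. This proves existence, uniqueness and analyticity. It also shows that $\operatorname{Re}(1/D_m)\in[1/(3\delta),1/\delta]$.

To first order, $V(\vartheta)$ is the mean of $\Psi$ on $[\vartheta-\omega,\vartheta]$. The harmonic $m\in\{1,2\}$ of $\tau$ therefore has amplitude
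$$T_m=4a\beta_m\frac{\sin^2(m\omega/2)}{m\omega}.$$
The corresponding Fourier coefficient of $\zeta$ is that of $\tau$ multiplied by $-(\frac12+\delta)/D_m$. Hence the $a^2$ term of $\tau^2/4-\zeta\tau$ has mean
$$P=\sum_{m=1}^2\frac{T_m^2}{2}\Big(\frac14+\big(\tfrac12+\delta\big)\operatorname{Re}\frac1{D_m}\Big),$$
which satisfies (23). Its part of mean zero can be written as $Q(\vartheta+\omega)-Q(\vartheta)$. Since $\vartheta^*=\vartheta+\omega+O(a\omega)$, equation (22) follows. ∎

Let $e=(\zeta-U(\vartheta),v-V(\vartheta))^T$ be the deviation from this curve. For the model map, the derivative of $e\mapsto e_+$ at $e=0$, with $\vartheta$ fixed, is
$$D(\vartheta)=\begin{pmatrix}1-2\delta&\frac12+\delta\\0&0\end{pmatrix}+O(a).\tag{24}$$
For $\delta<1$, the leading matrix has spectral radius below one. For the unit step it has eigenvalue $-1$, and stability is decided at order $a^2$.

**Lemma 7.** *There is an absolute constant $\omega_0\in(0,1/6]$ with the following property. For $\delta=1$ and $0<\omega\le\omega_0$, there are trigonometric polynomials $\kappa=O(a)$, $\mu=1+O(a)$ and $K=O(a)$, with $K$ of mean zero, such that*
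$$D(\vartheta)\binom1{\kappa(\vartheta)}=-\mu(\vartheta)\binom1{\kappa(\vartheta^*)}+O(a^4),\tag{25}$$
$$\log\mu(\vartheta)=K(\vartheta^*)-K(\vartheta)-\gamma a^2+O(a^3).\tag{26}$$
*Here $\gamma$ is independent of $\vartheta$ and $a$, and $\gamma\ge c\omega^2$ for an absolute $c>0$.*

**Proof.** The second row of $D$ is $O(a)$. Thus (25) determines $\kappa$ and $\mu$ recursively through order $a^3$, with coefficients analytic at $\omega=0$. We compute their Taylor expansions in $\omega$. Throughout the computation, terms of order $a^4$ are omitted, and $\equiv$ means equality modulo $\omega^3$.

Put $\phi=\log(1+\Psi)$ and introduce a coordinate $\ell$ by $d\ell=e^{\phi/2}d\vartheta/\omega$. Primes denote derivatives in $\ell$. Let $p=\phi'=O(\omega)$ and $q=\phi''=O(\omega^2)$, and let $\lambda$ be the step length in $\ell$. Integrating over the step, we can write (18) as
$$e^{\zeta-v/2}=\int e^{-\phi/2}d\ell,\qquad e^{v_+}=\frac{\int e^{\phi/2}d\ell}{\int e^{-\phi/2}d\ell},\qquad \zeta_+=-\zeta-\frac\tau2+\log(1-X),$$
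where $X=e^{2\zeta}(e^\tau-1)$. Therefore
$$v_+\equiv\phi+\tfrac12p\lambda+\tfrac16q\lambda^2,\qquad \lambda=e^{\zeta+\tau/2}+O(\omega^2).$$

On the curve of Lemma 6, the terms of order zero are $U=0$, $V=\phi$ and $\lambda=1$. The first order terms are $\tau=p$, $U=-3p/4$ and $\lambda-1=-p/4$. Consequently,
$$V\equiv\phi-\tfrac12p\lambda+\tfrac16q,\qquad \tau\equiv p-\tfrac14p^2,\qquad X\equiv p-\tfrac54p^2.$$

Use a dot for the variation $(\dot\zeta,\dot v)=(1,\kappa)$. Then
$$\dot v_+\equiv(\tfrac12p+\tfrac13q)\dot\lambda,\qquad \dot\tau=\dot v_+-\kappa,\qquad \dot\lambda=\lambda(1+\tfrac12\dot\tau)+O(\omega^2).$$
At the new point, $U'\equiv-3q/4$ and $V'\equiv p+q/2$. Since $2X/(1-X)\equiv2p-p^2/2$, the two rows of (25) become
$$\mu\equiv1+2p-\tfrac12p^2+\big(\tfrac32+O(\omega)\big)\dot\tau-\tfrac34q\dot\lambda,\qquad \mu\,\kappa(\vartheta^*)\equiv(\tfrac12p+\tfrac16q)\dot\lambda.$$
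To first order, $\kappa=p/2$. Thus $\dot\tau=O(\omega^2)$ and $\mu=1+2p+O(\omega^2)$. The second row now gives
$$\kappa(\vartheta^*)\equiv\tfrac12p\lambda+\tfrac16q-p^2,\qquad \kappa(\vartheta)\equiv\kappa(\vartheta^*)-\tfrac12q.$$
It follows that $\dot\tau\equiv p^2+2q/3$ and $\mu\equiv1+2p+p^2+q/4$. Along the curve, $\Delta\phi\equiv p-p^2/4+q/2$ and $\Delta p\equiv q$. Hence
$$\log\mu\equiv\Delta\big(2\phi-\tfrac34p\big)-\tfrac12p^2.\tag{27}$$

We now return to powers of $a$. The error in (27) is $a\omega^3S_1+a^2\omega^3S_2+O(a^3)$, where $S_1,S_2$ are trigonometric polynomials bounded uniformly in $\omega$. The term $S_1$ is linear in $\Psi$, so it contains only the harmonics $1$ and $2$. Thus $\omega S_1=R(\vartheta+\omega)-R(\vartheta)$, with $R$ uniformly bounded. Replacing $\vartheta+\omega$ by $\vartheta^*$ changes $a\omega^2R$ by $O(a^2\omega^3)$.

Therefore $\log\mu$ is an increment along the curve plus $a^2T+O(a^3)$, where $T$ is a trigonometric polynomial with mean
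$$-\gamma=-\tfrac14\omega^2(\beta_1^2+4\beta_2^2)+O(\omega^3).$$
Absorb the part of $T$ with mean zero into $K$, as in Lemma 6, and truncate $K$ after order $a^2$. Taking $\omega_0$ small completes the proof. ∎

Fix $A$ so that $4C_0/A^2\le\omega_0$. This choice does not depend on $\delta$.

**Theorem 2 (Nonconvergence).** *Let $\varepsilon\in(0,1)$, and let $f$ be the function (12), with $l_0$ as in Lemma 4. For every $\delta\in(0,1]$ and $\varepsilon'>0$, there is a nonempty open set of pairs $(x_0,H_0)$, with $H_0$ symmetric positive definite, on which Algorithm 1 has the following properties.*

1. *For all $k\ge0$, $\alpha_k=\delta$ and $\|d_k\|\le\varepsilon'$. The two ratios in (19) are within $\varepsilon'$ of their leading terms.*
2. *The norms $\|x_k\|$ decrease to $1$, $\|g_k\|\to1$, and every point of the unit circle is a limit point.*
3. *The matrices $H_k$ are bounded, and $\|B_k\|\asymp k\log^2k$ as $k\to\infty$.*

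**Proof.** We choose a small $\rho>0$ and then a large $t_0$. The constants below do not depend on these choices. Consider a state satisfying (16) and
$$t>t_0,\qquad \tfrac12<\Lambda<2,\qquad \|e\|<\rho^2a^3.\tag{28}$$
We prove by induction that all later states satisfy (16) and
$$\frac1{4C_0}\le\Lambda\le4C_0,\qquad \|e\|\le\rho a.\tag{29}$$

Such states are admissible for a fixed $C_*$, and $\omega$ lies in a compact subset of $(0,\delta\omega_0]$. Hence Lemmas 5–7 apply uniformly. By (20) and (21), $t$ increases, and $t$ and $\log M$ change by $o(a^3)$ per step. Updating the frozen parameters and correcting the phase therefore changes $U,V,Q,\kappa,K$ by $o(a^3)$.

No jump occurs when $t$ crosses an integer. Only one wave is present there, and the equations defining these five functions have unique solutions order by order. Both choices of $\vartheta$ thus give the same functions of $\varphi$.

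*The bound on $\Lambda$.* Put $\widetilde M=M-2e^{-v/2}-Q(\vartheta)$ and $\widetilde\Lambda=A^2\xi/\widetilde M$. Then $\widetilde\Lambda/\Lambda=1+o(1)$. By (21), (22) and (29),
$$\Delta\widetilde M=P+O(\rho a^2)+o(a^2).$$
Combining this with (20) and (23), we obtain
$$M\,\Delta\log\widetilde\Lambda=\frac{\delta a^2\Lambda}{A^4}\Big((1+\delta/2)\log2-\Theta\Lambda+O(\rho)+o(1)\Big),$$
where $\Theta\in[1/C_0,C_0]$. The number $(1+\delta/2)\log2$ lies in $[0.69,1.04]$. Thus $\widetilde\Lambda$ increases when $\Lambda\le1/(2C_0)$ and decreases when $\Lambda\ge2C_0$. Its change in one step is $o(1)$, so the first part of (29) persists.

*The bound on $e$.* There are two cases.

Case 1: $\delta<1$. We have $e_+=De+O(\|e\|^2)+o(a^3)$. By (24), $D$ is a uniform contraction in a suitable fixed norm. Since $a_+/a=1+o(1)$, it follows from (28) that $\|e\|=O(a^3)$ throughout.

Case 2: $\delta=1$. Write $e=(\eta,\kappa\eta+\iota)^T$ and put $E=\exp(-K)|\eta|/a$. We add to the induction the inequalities
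$$|\iota|\le\rho^{3/2}a^3,\qquad E\le\rho/2.\tag{30}$$
They follow initially from (28), and they imply $\|e\|\le\rho a$.

When $a=v=0$, the model gives exactly $\zeta_+=-\zeta$ and $v_+=0$. The nonlinear remainder of $e\mapsto e_+$ is therefore $O(ae_1^2+|e_1e_2|+e_2^2)$. By (30), $e_1=O(\rho a)$ and $e_2=O(\rho a^2)$, so this remainder is $O(\rho^2a^3)$. For large $t_0$, the errors $o(a^3)$ obey the same bound. Equations (24) and (25) give
$$\iota_+=O(a|\iota|+\rho^2a^3),\qquad \eta_+=-\mu\eta+O(\rho^{3/2}a^3).$$
The first relation preserves the bound on $\iota$.

The actual new phase differs from $\vartheta^*$ by $O(\rho a)$, which changes $K$ by $O(\rho a^2)$. Hence (26) yields
$$E_+\le(1-c'a^2)E+C\rho^{3/2}a^2$$
for some $c'>0$. This preserves $E\le\rho/2$ if $C\sqrt\rho\le c'/2$. The induction is complete.

*The open set.* Choose $x_0$ with $t>t_0$. Choose $N$ so that $\Lambda=1$, and prescribe $e=0$. This determines $j$ and $b$. Let $u$ be the unit vector with $g_0^Tu=-jb$ and $u^Te_\theta>0$, and put
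$$J=I+(j-1)\frac{ww^T}{(w^Tu)^2}.$$
Define $H_0$ by (4). This state is admissible. By Remark 1 and Lemmas 5 and 6, the state at $k=1$ satisfies (16) and has $e=o(a^3)$. Hence it satisfies (28).

These inequalities and the first Armijo test are strict, and the state at $k=1$ depends continuously on $(x_0,H_0)$. They therefore hold on a neighborhood of the chosen pair. Property 1 follows from Lemma 5 by taking $t_0$ large and the neighborhood small.

*The limiting behavior.* Since $N\asymp2^t$, equation (20) gives $\Delta(4^t/t^2)\asymp1$. Thus $t_k\to\infty$ and $N_k^2\asymp k\log^2k$. Hence $r_k$ decreases to $1$, and $\|g_k\|\to1$ by (14). The angular increments are positive and have order $1/N_k$. They tend to zero and have infinite sum, which proves property 2. Finally, (4) gives $\|H_k\|\asymp1$ and $\det H_k\asymp N_k^{-2}$, which proves property 3. ∎

## 5. Consequences for Line Search and Trust Region Methods

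**Corollary 1.** *On the function of Theorem 2, each of the following methods fails from a nonempty open set of pairs $(x_0,H_0)$.*

1. *DFP with any line search that first tries the unit step and accepts it if the strong Wolfe conditions hold, where $0<c_1<c_2<1$, $c_1<3/4$ and $c_2>1/2$.*
2. *A DFP trust region method, with a given initial radius and exact subproblem solutions, that accepts the step and does not reduce the radius whenever the reduction ratio exceeds one.*
3. *The filter nonmonotone adaptive method of [3], with exact subproblem solutions and with (3) as its update.*

**Proof.** Take $\delta=1$ and $\varepsilon'$ small. The ratios in (19) are close to $1/2$ and $3/4$, so every unit step passes the strong Wolfe test.

The unit step has predicted reduction $-g_k^Ts_k/2$. Its reduction ratio is therefore close to $3/2$. In the second method, the radius never decreases, and the steps remain inside the region.

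In the third method, the nonmonotone ratios and their weighted averages also exceed one. Every step is accepted without consulting the filter. The radius stays bounded below because $\|g_k\|$ does. Thus all three methods follow the runs of Theorem 2. ∎

The first case includes the customary values $c_1=10^{-4}$ and $c_2=0.9$. The third does not contradict [3], which assumes bounded matrices and uses a modified BFGS update.

**Remark 2.** DFP with a line search is invariant under linear changes of variables. Fixing one $H_0$ from Theorem 2 and replacing $f(x)$ by $f(H_0^{1/2}x)$ gives failure with the initial matrix $I$ on an open set of starting points. The transformed function is strongly convex but ill-conditioned.

**Remark 3.** Adding $\|x'\|^2/2$ in further variables, with $x'_0=0$ and a block diagonal initial matrix, gives failing runs in every dimension above two. We do not claim openness there.

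## 6. Conclusions

The failure of DFP on strongly convex functions needs neither specially chosen step lengths nor an isolated initial pair. In two variables it occurs on open sets for every fixed step in $(0,1]$, and for standard line search and trust region implementations. For damped steps with backtracking, Hölder order $1/2$ of the Hessian is the exact threshold for global convergence in the plane.

The open sets constructed here are small, and their initial matrices are ill-conditioned, so the results do not estimate how often failure occurs in practice. Theorem 1 covers neither the unit step nor higher dimensions, and we do not determine the thresholds in those cases.
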